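# Continuous stochastic gradient with unbounded integrands and spherical radial decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Stochastic Gradient method estimates an expected gradient by integrating a nearest neighbor interpolant of past samples. Its published convergence theory needs bounded integrands, whereas the Spherical-Radial Decomposition of a chance constraint can produce unbounded ones. We determine how much integrability can replace boundedness. We consider exact integration weights, a compact design set in $\mathbb R^D$ with interior points, an Ahlfors $d$-regular sampling measure, and integrands that depend on the design continuously in measure. An envelope in $L^{1+D/d}$ makes the approximation error vanish almost surely along every non-anticipative design sequence, and this condition is sharp. We also find the critical moment exponent for steps of order $n^{-a}$, $0<a\le1$. The results are applied to smooth Gaussian chance constraints that are strongly convex in the random vector.

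*2020 Mathematics Subject Classification.* 90C15, 60F15, 65C05.

*Key words and phrases.* Chance constraints, continuous stochastic gradient, spherical-radial decomposition, moment conditions.

## 1 Introduction

A chance-constrained program has the form

$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\xi)\le0\big)\ge p, \tag{P}$$

where $\mathcal X\subset\mathbb R^D$ is compact, $\xi$ is a random vector in $\mathbb R^m$ and $p\in(0,1]$. For Gaussian $\xi$, the *Spherical-Radial Decomposition* (SRD) writes $\varphi$ as an integral over the unit sphere. The *Continuous Stochastic Gradient* (CSG) method [9] approximates such integrals during the optimization, using one new sample per iteration and reweighting the old ones.

The theory of CSG rests on its *approximation property*: the error of the estimated gradient tends to zero almost surely. Grieshammer et al. [4, Lemma 4.6] proved this for bounded Lipschitz integrands. Bernhard et al. [1] combined CSG with SRD and extended the property to piecewise Lipschitz integrands [1, Proposition 4.1]. More recently, Geiersbach, Pflug and Uihlein [3] obtained optimal rates for an unbiased modification of CSG on strongly convex problems, again with Lipschitz integrands.

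None of these results admits an integrand with a pole. However, the SRD gradient can have poles at rays tangent to the feasible set, and it does so for the ball constraint studied in [1]. We extend [1, Proposition 4.1] to unbounded integrands. For a $d$-regular sampling measure and an integrand that is continuous in measure with respect to the design, we prove the following.

1. The approximation property holds for all non-anticipative designs if the integrand has an envelope in $L^{1+D/d}$. If $\mathcal X$ has interior points, this condition on the envelope is also necessary. For poles that move with the design, a uniform tail condition with one extra logarithm suffices.
2. For steps of order $n^{-a}$, $0<a\le1$, a uniformly bounded moment of order greater than $\min\{1+D/d,\ (d+1)/(ad)\}$ suffices. This exponent cannot be lowered within the class of all sequences with such steps.
3. If the samples are suitably clipped, a uniformly bounded moment of any order greater than one suffices.

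No continuity in the random parameter is needed. For smooth, strongly convex constraints with a Slater point, SRD-based CSG then has the approximation property if $D\le m-2$ or $a>m/(2m-2)$. The ball shows that both bounds are sharp for general design sequences.

Several ideas are borrowed from nearest neighbor theory. The reduction to continuous integrands through a bound on the weights is due to Stone [10]. Counting large neighbor distances by covering arguments goes back to Kulkarni and Posner [7] and is related to the argument in [4]. Dasgupta and So [2] bound the time-averaged influence of rare samples under adaptive sampling, and the first step of Lemma 4.5 is in this spirit. Nearest neighbor quadrature for independent samples and Hölder integrands is analyzed in [8]. The new difficulty here is to control unbounded values at every late iteration, for designs that may react to those values.

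## 2 Basic components

### 2.1 Spherical-radial decomposition

Let $\xi$ be standard Gaussian in $\mathbb R^m$, $m\ge2$. We write $|\cdot|$ for the Euclidean norm. Let $\chi(r)=c_mr^{m-1}e^{-r^2/2}$ be the density of $|\xi|$, extended by zero to $r<0$. If $\mu$ is the uniform distribution on $\mathbb S^{m-1}$, then

$$\varphi(x)=\int\phi(x,v)\,\mu(\mathrm dv),\qquad \phi(x,v):=\int \mathbf 1\{g(x,rv)\le0\}\,\chi(r)\,\mathrm dr.$$

For smooth $g$ that is convex in its second argument, the associated gradient integrand is

$$G(x,v):=-\sum_r\chi(r)\,\frac{\nabla_xg(x,rv)}{|\langle\nabla_\xi g(x,rv),v\rangle|}, \tag{1}$$

where the sum runs over the simple roots of $r\mapsto g(x,rv)$. Formulae of this type are standard when $g(x,0)<0$, see [11]. We do not impose that condition, and we justify (1) in Lemma 5.1.

### 2.2 Continuous stochastic gradient method

Let now $\mu$ be a Borel probability measure with compact support $\mathcal Z\subset\mathbb R^m$. Let $G$ be a Borel map from $\mathcal X\times\mathcal Z$ to a Euclidean space, typically $G=\nabla_x\phi$. The design and parameter spaces carry arbitrary norms, both denoted by $\|\cdot\|$. After a common rescaling, $\operatorname{diam}\mathcal X+\operatorname{diam}\mathcal Z\le1$.

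Fix a filtration $(\mathcal F_n)_{n\ge0}$. The sample $\zeta_n\sim\mu$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. A *design sequence* is any sequence $(x_n)$ in $\mathcal X$ such that $x_n$ is $\mathcal F_{n-1}$-measurable. Put $G_k:=G(x_k,\zeta_k)$ and

$$Z_n(x,z):=\min_{k\le n}\big(\|x-x_k\|+\|z-\zeta_k\|\big),\qquad Z_0:=1.$$

Let $k^n(z)$ be the smallest index attaining $Z_n(x_n,z)$. As in [1, 4], the exact weights and the CSG approximation are

$$\alpha_{n,k}:=\mu\{z:k^n(z)=k\},\qquad \hat G_n:=\sum_{k\le n}\alpha_{n,k}G_k.$$

The approximation property is the statement

$$\Big|\hat G_n-\int G(x_n,z)\,\mu(\mathrm dz)\Big|\xrightarrow{a.s.}0. \tag{2}$$

We will use the covering radii before and after sampling,

$$\rho_n:=\max_{z\in\mathcal Z}Z_{n-1}(x_n,z),\qquad R_n:=\max_{z\in\mathcal Z}Z_n(x_n,z)\le\rho_n.$$

The second one also appears in the online error estimate of [5, Section 3].

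### 2.3 Combination of CSG and SRD

Let $\hat J_n$ be the CSG approximation built from $\phi$. For convex $\mathcal X$ and $g_0\in C^1$, the quadratic penalty approach of [1] leads to the projected iteration

$$x_{n+1}=\mathcal P_{\mathcal X}\Big(x_n-\tau_n\big[\nabla g_0(x_n)-\lambda\max\{0,p-\hat J_n\}\,\hat G_n\big]\Big). \tag{3}$$

If $\tau_n=O(n^{-a})$, then $\hat J_n\ge0$ implies

$$\sup_n\ \frac{n^a\|x_{n+1}-x_n\|}{1+|\hat G_n|}<\infty\quad\text{almost surely.} \tag{$S_a$}$$

This is the only property of (3) that our convergence proofs use. Every design sequence satisfies $(S_0)$.

## 3 An analytic model problem

Consider the ball constraint $g(x,\xi)=|\xi-x|^2-R^2$, with center $x$ in a coordinate subspace $\mathbb R^D\subseteq\mathbb R^m$. The case $D=m$ is the first example in [1].

**Lemma 3.1.** *Let $x_0\in\mathbb R^D$ with $|x_0|>R$, and let $G$ be given by (1). There are a cube $\mathcal X_0\subset\mathbb R^D$ centered at $x_0$ and $c>0$ such that $\langle-x_0,G\rangle$ is bounded below on $\mathcal X_0\times\mathbb S^{m-1}$ and*

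$$\inf_{x\in\mathcal X_0}\mu\{v:\langle-x_0,G(x,v)\rangle>t\}\ge ct^{-2}\quad\text{for all large }t.$$

*Proof.* Choose a closed cube on which $|x|>R$ and $|x-x_0|\le R/2$. Put $s=\langle x,v\rangle$ and $\Delta=s^2-|x|^2+R^2$. Then $G=0$ unless $s>0$ and $\Delta>0$. In that case the roots are $r_\pm=s\pm\sqrt\Delta$, and $G$ is the projection onto $\mathbb R^D$ of

$$\sum_\pm\chi(r_\pm)\frac{r_\pm v-x}{\sqrt\Delta}=2\chi(s)\frac{sv-x}{\sqrt\Delta}+O(1).$$

Since $\langle-x,sv-x\rangle=|sv-x|^2=R^2-\Delta$, we have $\langle-x_0,sv-x\rangle\ge R^2/2-\Delta$. Moreover, $s$ stays in a compact subset of $(0,\infty)$. Hence $\langle-x_0,G\rangle\ge c\Delta^{-1/2}-C$ with constants $c,C>0$.

The variable $s/|x|$ has a fixed density that is positive and continuous on $(-1,1)$. Therefore $\mu\{s>0,\ 0<\Delta<u\}\ge c'u$ for small $u$, uniformly on $\mathcal X_0$. The claim follows. □

**Remark 3.1.** Fix $x$. Under [1, Assumption 2], the values of $G(x,\cdot)$ outside a set of arbitrarily small measure lie in a fixed number $N$ of sets of uniformly bounded diameter. An essentially unbounded function violates this, since it attains $N+1$ widely separated ranges of values with positive probability. So the ball does not satisfy that assumption when $|x|>R$, contrary to the conclusion of [1, Section 4.1].

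## 4 Extension of the CSG convergence theory beyond bounded integrands

We write $B(z,r)$ for closed balls in $\mathcal Z$.

**Assumption 1.** *(Regularity of $\mathcal X$ and $\mu$) The set $\mathcal X\subset\mathbb R^D$, $D\ge1$, is compact. There are $d,c_0,C_0>0$ such that*

$$c_0r^d\le\mu(B(z,r))\le C_0r^d\qquad(z\in\mathcal Z,\ 0<r\le1).$$

The same bounds then hold for open balls. For SRD, $d=m-1$.

**Assumption 2.** *(Regularity of $G$) The map $x\mapsto G(x,\cdot)$ is continuous with respect to convergence in $\mu$-measure, and $\sup_{x\in\mathcal X}\|G(x,\cdot)\|_{L^q(\mu)}<\infty$ for some $q>1$.*

Define $T(t):=\sup_x\mu\{|G(x,\cdot)|>t\}$ and

$$q_0:=1+\frac Dd,\qquad q_a:=\min\Big\{q_0,\frac{d+1}{ad}\Big\}\quad(0<a\le1).$$

**Theorem 4.1.** *(Approximation result) Let Assumptions 1 and 2 hold and let $(x_n)$ be a design sequence. Suppose that one of the following conditions is satisfied:*

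*(a) $|G(x,z)|\le F(z)$ for all $x,z$, where $F\in L^{q_0}(\mu)$.*

*(b) $\int_0^\infty t^{q_0-1}\log(2+t)\,T(t)\,\mathrm dt<\infty$. This holds in particular if $q>q_0$.*

*(c) $(S_a)$ holds for some $a\in(0,1]$ with $q>(d+1)/(ad)$.*

*Then*

$$\int\big|G_{k^n(z)}-G(x_n,z)\big|\,\mu(\mathrm dz)\xrightarrow{a.s.}0, \tag{4}$$

*and hence (2) holds. None of (a)–(c) is needed if each $G_k$ is replaced by its projection onto the centered ball of radius $M_k$, where $M_k\to\infty$ and $M_k=O(\rho_k^{-d/2})$ almost surely.*

The proof occupies Sections 4.1–4.3. It separates the samples with $|G_k|\le\rho_k^{-d\beta}$, for a suitable $\beta<1$, from the larger ones. Sharpness is shown in Section 4.4.

From now on, $c,C>0$ are deterministic constants and $K$ is an almost surely finite random constant. All may change from line to line. By comparing measures, $\mathcal Z$ has an $r$-net of at most $Cr^{-d}$ points, and $B(w,2r)$ has an $r/4$-net of at most $C$ points. We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches the level $t$ with probability at most $1/t$.

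### 4.1 Covering estimates

For $w\in\mathcal Z$, define the $\mathcal F_{k-1}$-measurable radius

$$b_k(w):=\max\big\{\|z-w\|:z\in\mathcal Z,\ \|z-w\|\le Z_{k-1}(x_k,z)\big\}\le\rho_k.$$

For $k\le n$, the triangle inequality gives $Z_n(x_n,z)\le\|x_n-x_k\|+Z_{k-1}(x_k,z)$. Thus

$$R_n-\|x_n-x_k\|\le\rho_k. \tag{5}$$

If $k^n(z)=k$, then $\|x_n-x_k\|+\|z-\zeta_k\|=Z_n(x_n,z)\le R_n$, and the same inequality yields $\|z-\zeta_k\|\le Z_{k-1}(x_k,z)$. Consequently,

$$\alpha_{n,k}\le C_0\min\{R_n,b_k(\zeta_k)\}^d,\qquad \alpha_{n,k}>0\ \Longrightarrow\ \|x_n-x_k\|\le R_n. \tag{6}$$

**Lemma 4.1.** *Let $0<r\le1$ and $w\in\mathcal Z$. Let $Q\subseteq\mathcal X$ be a Borel set of diameter at most $r/2$, and let $\sigma$ be a stopping time. Then*

$$\mathbb E\big[\#\{k>\sigma:x_k\in Q,\ \rho_k>r\}\mid\mathcal F_\sigma\big]\le Cr^{-d}\log(2/r), \tag{7}$$

$$\mathbb E\big[\#\{k>\sigma:x_k\in Q,\ r<b_k(w)\le2r\}\mid\mathcal F_\sigma\big]\le Cr^{-d}. \tag{8}$$

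*Moreover, almost surely $\rho_n\to0$ and*

$$\#\{n:\|x_n-x\|\le2^{1-j},\ \rho_n>2^{-j}\}\le Kj2^{jd}\qquad(x\in\mathcal X,\ j\ge1). \tag{9}$$

*Proof.* Let $z_1,\dots,z_N$ be an $r/4$-net of a set $A\subseteq\mathcal Z$. Let $V$ count the $k>\sigma$ with $x_k\in Q$ and $Z_{k-1}(x_k,z)>r$ for some $z\in A$. For each such $k$, one of the balls $B(z_i,r/4)$ was missed at all earlier visits to $Q$. Since $\{x_k\in Q\}\in\mathcal F_{k-1}$, each visit hits a given ball with conditional probability at least $cr^d$. Hence

$$\mathbb P(V>M\mid\mathcal F_\sigma)\le N\exp(-cMr^d)\qquad(M=0,1,\dots).$$

The choices $A=\mathcal Z$ and $A=B(w,2r)$ give (7) and (8). Since $\mathcal X$ is covered by finitely many sets $Q$, (7) implies $\rho_n\to0$.

For (9), cover $\mathcal X$ by $C2^{jD}$ grid cubes of diameter $2^{-j-1}$. A ball of radius $2^{1-j}$ meets at most $C$ of them. The tail bound with $M=\lceil C'j2^{jd}\rceil$, $C'$ large, and the Borel–Cantelli lemma prove (9) for large $j$. The remaining counts are bounded because $\rho_n\to0$. □

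By (6), each fixed sample therefore has weight $\alpha_{n,k}\to0$. We may thus ignore finitely many samples in what follows.

The next lemma bounds the uncovered mass simultaneously for all iterations and all designs. Put

$$\Lambda_n(x,r):=\sum_{k\le n}(r-\|x-x_k\|)_+^d.$$

**Lemma 4.2.** *There is a deterministic $c_*>0$ such that, almost surely, for some $r_0>0$,*

$$\mu\{z:Z_n(x,z)>r\}\le2\exp\big(-c_*\Lambda_n(x,r)\big)\qquad(n\ge1,\ x\in\mathcal X,\ 0\le r\le r_0).$$

*Proof. Step 1: one block of scales.* Let $\delta=\delta_l:=2^{-2^l}$. Choose a $\delta^2/8$-net $\mathcal N_l$ of $\mathcal X\times[0,1]$, in the sum metric, with at most $C\delta^{-2(D+1)}$ points. Let $\mathcal Q_l$ be the Voronoi partition of $\mathcal Z$ generated by a maximal $\sqrt\delta/32$-separated set. Its cells have diameter at most $\sqrt\delta/16$ and measure at least $c\delta^{d/2}$.

Fix $(x',r')\in\mathcal N_l$ and $P\in\mathcal Q_l$. Put $t_k:=\min\{\delta,(r'-\|x'-x_k\|)/2\}$ if this number is at least $\delta^2/4$, and $t_k:=0$ otherwise. Note that $t_k$ is $\mathcal F_{k-1}$-measurable. Define

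$$V_n:=\{z\in\mathcal Z:\|z-\zeta_k\|\ge t_k\text{ for all }k\le n\},\qquad L_n:=\sum_{k\le n}t_k^d,\qquad u_n:=\frac{\mu(P\cap V_n)}{\mu(P)}.$$

We claim that there is a deterministic $c_1>0$ such that, almost surely, for all large $l$ and all $x',r',P,n$,

$$u_n\le\exp(2^{-l}-c_1L_n). \tag{10}$$

We have $0\le u_{n-1}-u_n\le C\delta^{d/2}$. By Fubini's theorem,

$$\mathbb E[u_{n-1}-u_n\mid\mathcal F_{n-1}]\ge c_0t_n^du_{n-1}.$$

Let $N=\delta^{-d/8}$. If $l$ is large and $u_{n-1}\ge\delta^{d/4}$, then $y:=1-u_n/u_{n-1}\le1/N$, and so $(1-y)^N\le1-Ny/2$. Therefore $(u_ne^{c_0L_n/2})^N$, stopped when $u_n$ first falls below $\delta^{d/4}$, is a supermartingale. Since $u_n$ is nonincreasing, Ville's inequality gives

$$u_n\le\max\big\{\delta^{d/4},\exp(2^{-l}-c_0L_n/2)\big\}\quad\text{for all }n, \tag{11}$$

except with probability $\exp(-N2^{-l})$. This probability decays faster than every power of $\delta$.

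Next, fix a $\delta^2/8$-net of $\mathcal Z$ with at most $C\delta^{-2d}$ points. If $V_n\ne\emptyset$, some net point $w$ satisfies $\|w-\zeta_k\|\ge t_k/2$ for all $k\le n$. For fixed $w$, the indicator of this event times $\exp(c_02^{-d}L_n)$ is a supermartingale. Hence, for $A>0$,

$$L_n\le A\log(1/\delta)\quad\text{whenever }V_n\ne\emptyset, \tag{12}$$

except with probability $C\delta^{c_02^{-d}A-2d}$.

For large $A$, both failure probabilities are summable over $\mathcal N_l$, $\mathcal Q_l$ and $l$. If $u_n>0$, then (12) gives $\delta^{d/4}\le\exp(-dL_n/(4A))$. Thus (11) implies (10) with $c_1=\min\{c_0/2,d/(4A)\}$.

*Step 2: combining the blocks.* Suppose that (10) holds for $l\ge l_0\ge2$, and put $r_0=\delta_{l_0}$. Fix $n$, $x$ and $r\le r_0$. Write $s_k=(r-\|x-x_k\|)_+$ and $U=\{Z_n(x,\cdot)>r\}$. Let $U_l$ be the open $\delta_l^2/8$-neighborhood of $U$ in $\mathcal Z$.

For $l\ge l_0$, use the point of $\mathcal N_l$ nearest to $(x,r)$. Three facts follow.

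- If $t_k>0$, then $s_k\ge2t_k-\delta_l^2/8\ge t_k+\delta_l^2/8$. Hence $U_l\subseteq V_n$.
- If $\delta_{l+1}<s_k\le\delta_l$, then $t_k\ge s_k/4$.
- A cell of $\mathcal Q_l$ meeting $U_l$ lies in $U_{l-2}$, because $\delta_l^2/8+\sqrt{\delta_l}/16\le\sqrt{\delta_l}/8=\delta_{l-2}^2/8$.

Summing (10) over the cells that meet $U_l$, we obtain

$$\mu(U_l)\le\exp\Big(2^{-l}-c_14^{-d}\sum_{k\le n:\ \delta_{l+1}<s_k\le\delta_l}s_k^d\Big)\,\mu(U_{l-2}).$$

Iterate this separately over even and odd $l\ge l_0$ and multiply the results. Every positive $s_k$ belongs to exactly one block, so $\mu(U)^2\le\exp(1/2-c_14^{-d}\Lambda_n(x,r))$. □

### 4.2 Samples of moderate size

We now obtain an almost sure counterpart of Stone's weight condition.

**Lemma 4.3.** *Let $q>1$ and $0<\beta<1$. There is a constant $C_*$ such that every adapted sequence $Y_k\ge0$ with $\mathbb E[Y_k^q\mid\mathcal F_{k-1}]\le1$ satisfies*

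$$\limsup_{n\to\infty}\sum_{k\le n}\alpha_{n,k}\min\{Y_k,\rho_k^{-d\beta}\}\le C_*\quad\text{almost surely.}$$

*Proof.* By Jensen's inequality, we may decrease $q>1$ so that $q\beta<1$. We may also assume $Y_k\le\rho_k^{-d\beta}$.

Put $\Theta_j=2^{jdq\beta}$. Take a $2^{-j-2}$-net of $\mathcal X\times[0,1]$ with at most $C2^{j(D+1)}$ points. To each net point $(x',r')$ assign the set $Q=\{y:r'-\|y-x'\|>3\cdot2^{-j-2}\}$. Since $e^y\le1+2y$ on $[0,1]$, the process

$$\exp\Big(\Theta_j^{-1}\sum_{k\le n,\ x_k\in Q}\big(\min\{Y_k^q,\Theta_j\}-2\big)\Big)$$

is a supermartingale. By Ville's inequality and Borel–Cantelli, almost surely, for all large $j$, all these $Q$ and all $n$,

$$\sum_{k\le n,\ x_k\in Q}\min\{Y_k^q,\Theta_j\}\le2\,\#\{k\le n:x_k\in Q\}+(D+2)j\Theta_j. \tag{13}$$

Let $n$ be large, $r\le R_n$ and $s_k=(r-\|x_n-x_k\|)_+$. The set $Q$ of the net point nearest to $(x_n,r)$ satisfies

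$$s_k>2^{-j}\ \Longrightarrow\ x_k\in Q\ \Longrightarrow\ s_k>2^{-j-1}.$$

If $s_k>2^{-j}$, then $2^{-j}<R_n$. Also $\rho_k\ge s_k$ by (5), so $Y_k^q\le\Theta_j$. Grouping the indices according to $s_k\in(2^{-j},2^{1-j}]$ and applying (13) gives

$$\sum_{k\le n}s_k^dY_k^q\le C\sum_{j:\ 2^{-j}<R_n}2^{-jd}\Big(\#\{k\le n:s_k>2^{-j-1}\}+j\Theta_j\Big)\le C\big(\Lambda_n(x_n,r)+1\big). \tag{14}$$

For $t>1$, let $r$ be the largest number in $[0,R_n]$ with $\Lambda_n(x_n,r)\le(2/c_*)\log t$. Either equality holds, or $r=R_n$ and $\{Z_n(x_n,\cdot)>r\}$ is empty. In both cases this set has measure at most $2t^{-2}$, by Lemma 4.2. Every other $z$ lies in $B(\zeta_k,s_k)$ for $k=k^n(z)$. By (14),

$$\mu\{z:Y_{k^n(z)}>t\}\le2t^{-2}+C_0\sum_{k\le n:\ Y_k>t}s_k^d\le2t^{-2}+Ct^{-q}(1+\log t).$$

Integrating over $t>1$ and adding $1$ proves the claim. □

### 4.3 Large samples

Given $\beta\in(0,1)$, call the index $k$ *heavy* if $|G_k|>\rho_k^{-d\beta}$. We need to show that

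$$\sum_{k\le n,\ k\text{ heavy}}\alpha_{n,k}|G_k|\xrightarrow{a.s.}0. \tag{15}$$

At the critical exponent there may be infinitely many heavy indices. By (5) and (6), however, the designs that carry weight in iteration $n$ lie close to the sphere of radius $R_n$ around $x_n$. We show that no sphere is close to many heavy ones.

**Lemma 4.4.** *In cases (a) and (b) of Theorem 4.1, (15) holds with $\beta=1-\frac1{4(D+d)}$.*

*Proof.* Put $\gamma_k=b_k(\zeta_k)^d|G_k|$, so that $\alpha_{n,k}|G_k|\le C_0\gamma_k$ by (6). For $0<\delta\le1$, a *$\delta$-shell* is a set

$$S=\big\{y\in\mathcal X:\big|\,\|y-x'\|-r'\big|\le2\delta\big\},\qquad(x',r')\in\mathcal X\times[0,1].$$

For $r\le\delta$, comparison of volumes shows that $S$ is covered by $C\delta r^{-D}$ sets of diameter $r/2$.

*Step 1.* We claim that, for $0<u\le1$ and every stopping time $\sigma$,

$$\mathbb E\big[\#\{k>\sigma:x_k\in S,\ \rho_k\le\delta,\ \gamma_k>u\}\mid\mathcal F_\sigma\big]\le C\delta u^{-q_0}\log(2/u). \tag{16}$$

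In the sums below, $r$ runs through $\delta/2,\delta/4,\dots$.

In case (a), split according to $b_k(\zeta_k)\in(r,2r]$. Then $\gamma_k>u$ requires $(2r)^dF(\zeta_k)>u$. Since $\zeta_k$ is independent of $\mathcal F_{k-1}$, we may replace it by a fixed $w$ and integrate over $w$. By (8), the left side of (16) is at most

$$\int\sum_{r:\ (2r)^dF(w)>u}C\delta r^{-D-d}\,\mu(\mathrm dw)\le C\delta u^{-q_0}\int F^{q_0}\,\mathrm d\mu.$$

In case (b), split according to $\rho_k\in(r,2r]$. Then $\gamma_k>u$ requires $|G_k|>t_r:=u(2r)^{-d}$. By (7), we get the bound

$$\sum_rC\delta r^{-D-d}\log(2/r)\,T(t_r)\le C\delta u^{-q_0}\log(2/u)\sum_rt_r^{q_0}\log(2+t_r)\,T(t_r).$$

The $t_r$ form a geometric sequence and $T$ is nonincreasing. So the last sum is at most a constant times the integral in (b). This proves (16). Taking $\delta=1$, for which $S=\mathcal X$, shows that $\gamma_k\to0$ almost surely.

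*Step 2.* Call $k$ *$\delta$-exceptional* if $\rho_k\le\delta$ and at least one of the following holds:

- $k$ is heavy and $\rho_k>\delta/2$;
- $\gamma_k>\delta^{1/(4q_0)}$.

In both (a) and (b), $T(t)\le Ct^{-q_0}$. Thus $k$ is heavy with conditional probability at most $C\rho_k^{D+d-1/4}$. By (7) and (16), the conditional expected number of $\delta$-exceptional $k>\sigma$ with $x_k\in S$ is at most

$$C\delta^{3/4}\log(2/\delta)\le C\delta^{1/2}.$$

Apply this successively at the times of these indices. It follows that $S$ receives at least $\nu:=2D+3$ of them with probability at most $C\delta^{\nu/2}$.

Let $(x',r')$ range over a $\delta$-net with at most $C\delta^{-D-1}$ points. The union bound is $C\delta^{1/2}$, which is summable over $\delta=2^{-j}$. By (5) and (6), all $x_k$ with $\alpha_{n,k}>0$ and $\rho_k\le\delta$ lie in the shell of the net point nearest to $(x_n,R_n)$. Hence there is almost surely a $j_0$ such that

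$$\#\{k\le n:\alpha_{n,k}>0,\ k\text{ is }2^{-j}\text{-exceptional}\}<\nu\qquad(j\ge j_0,\ n\ge1). \tag{17}$$

*Step 3.* Let $0<\varepsilon\le2^{-j_0/(4q_0)}$. Choose $k_0$ such that $\rho_k\le2^{-j_0}$ and $\gamma_k\le\varepsilon$ for $k\ge k_0$. Let $I_n$ be the set of heavy $k\in[k_0,n]$ with $\alpha_{n,k}>0$.

For $0<u<\varepsilon$, let $j$ be minimal with $2^{-j/(4q_0)}\le u$. Consider $k\in I_n$ with $\gamma_k>u$. If $\rho_k\le2^{-j}$, then $k$ is $2^{-j}$-exceptional. Otherwise it is $2^{-i}$-exceptional for some $j_0\le i<j$. By (17), there are at most $C\log(2/u)$ such $k$. Therefore

$$\sum_{k\in I_n}\gamma_k=\int_0^\varepsilon\#\{k\in I_n:\gamma_k>u\}\,\mathrm du\le C\int_0^\varepsilon\log(2/u)\,\mathrm du.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves (15). □

**Lemma 4.5.** *In case (c) of Theorem 4.1, there is a $\beta\in(0,1)$ for which almost surely only finitely many indices are heavy. In particular, (15) holds.*

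*Proof.* Choose $\beta<1$ with $\theta:=dq\beta/(d+1)>1/a$. The conditional probability that $n$ is heavy is at most $C\rho_n^{dq\beta}$. By the conditional Borel–Cantelli lemma, it suffices to show that $\sum_n\rho_n^{(d+1)\theta}<\infty$ almost surely.

We first bound the total weight that one sample receives. Let $k\le n\le N$, $N\ge2$ and $J=\lceil d^{-1}\log_2N\rceil$. For $1\le j\le J$, consider the part of $\{k^n=k\}$ on which $Z_n(x_n,\cdot)\in(2^{-j},2^{1-j}]$. It has measure at most $C2^{-jd}$, and it is empty unless $\|x_n-x_k\|\le2^{1-j}$ and $\rho_n>2^{-j}$. The rest of the cell has measure at most $C/N$. By (9),

$$\sum_{n=k}^N\alpha_{n,k}\le K\log^2N.$$

Markov's inequality and Borel–Cantelli along powers of two give $\sum_{k\le N}|G_k|^q\le KN\log^2N$. By Jensen's inequality, $\sum_{n\le N}|\hat G_n|^q\le KN\log^4N$. Put

$$A_n:=\max_{1\le M<n}\frac1M\sum_{k=n-M}^{n-1}(1+|\hat G_k|)\ge1\qquad(n\ge2).$$

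The Hardy–Littlewood maximal operator is bounded on $\ell^q$, so

$$\sum_{2\le n\le N}A_n^q\le KN\log^4N. \tag{18}$$

For $r\le1$, the points $\zeta_{n-M},\dots,\zeta_{n-1}$ fail to be an $r$-net of $\mathcal Z$ with probability at most $Cr^{-d}e^{-cMr^d}$. For $r>1$ they never fail. With $r=C'(\log n/M)^{1/d}$ and $C'$ large, the failure probability is at most $Cn^{-3}$. By Borel–Cantelli and $(S_a)$, almost surely, for all large $n$ and all $1\le M\le n/2$,

$$\rho_n\le K\big((\log n/M)^{1/d}+Mn^{-a}A_n\big).$$

If $A_n\le n^a$, take $M=\lceil(n^a/A_n)^{d/(d+1)}\rceil$, which is at most $n/2$ for large $n$. This yields

$$\rho_n\le K(\log n)^{1/d}(n^{-a}A_n)^{1/(d+1)}.$$

If $A_n>n^a$, this bound is trivial. Since $\theta<q$, we obtain $\rho_n^{(d+1)\theta}\le K(\log n)^qn^{-a\theta}A_n^q$. The right side is summable by (18), because $a\theta>1$. □

*Proof of Theorem 4.1.* Fix $1<q'<q$. By Assumption 2 and Vitali's theorem, $x\mapsto G(x,\cdot)$ is continuous into $L^{q'}(\mu)$. Continuous functions are dense in this space. Given $\varepsilon>0$, a finite partition of unity on $\mathcal X$ therefore provides a continuous $H$ on $\mathcal X\times\mathcal Z$ with

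$$\sup_x\|G(x,\cdot)-H(x,\cdot)\|_{L^{q'}(\mu)}\le\varepsilon.$$

Put $H_k=H(x_k,\zeta_k)$ and $Y_k=|G_k-H_k|/\varepsilon$. Then $\mathbb E[Y_k^{q'}\mid\mathcal F_{k-1}]\le1$. If $\omega$ is the modulus of continuity of $H$, the integral in (4) is at most

$$\sum_{k\le n}\alpha_{n,k}|G_k-H_k|+\omega(R_n)+\varepsilon. \tag{19}$$

Take $\beta$ from Lemma 4.4 or Lemma 4.5, and let $\beta<\beta'<1$. Since $H$ is bounded and $\rho_k\to0$, all large $k$ satisfy

$$|G_k-H_k|\le\varepsilon\min\{Y_k,\rho_k^{-d\beta'}\}+2|G_k|\,\mathbf 1\{k\text{ heavy}\}.$$

By Lemma 4.3 and (15), the limit superior of (19) is at most $(C_*+1)\varepsilon$. The constant $C_*$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (4).

Finally, let $\tilde G_k$ be the clipped sample. For large $k$ we have $M_k\ge\sup|H|$, and therefore

$$|\tilde G_k-H_k|\le\min\{|G_k-H_k|,2M_k\}\le\varepsilon\min\{Y_k,\rho_k^{-3d/4}\}.$$

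In this case Lemma 4.3 alone finishes the proof. □

**Remark 4.1.** The regularity of $\mu$ is needed only for what goes beyond [1]. The proof of $\rho_n\to0$ works for every compactly supported $\mu$. Suppose that $G$ is bounded and that, for each $x$, it is continuous at $(x,z)$ for $\mu$-almost all $z$. Then (4) follows by dominated convergence along convergent subsequences of $(x_n)$. This covers [1, Proposition 4.1], with the uniform bound on $\nabla_x\phi$ that is used in its proof.

### 4.4 Sharpness

**Theorem 4.2.** *(Divergence) Let Assumption 1 hold, let $a\in[0,1]$, and let $\mathcal X_0\subseteq\mathcal X$ be a $D$-dimensional cube. Suppose that, for some vector $e$, the function $\langle e,G\rangle$ is bounded below on $\mathcal X_0\times\mathcal Z$ and*

$$\int_0^\infty t^{q_a-1}T_-(t)\,\mathrm dt=\infty,\qquad T_-(t):=\inf_{x\in\mathcal X_0}\mu\{\langle e,G(x,\cdot)\rangle>t\}.$$

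*Then there is a deterministic sequence in $\mathcal X_0$ with $\|x_{n+1}-x_n\|=O(n^{-a})$ for which $\limsup_n|\hat G_n|=\infty$ almost surely.*

*Proof.* Since $q_a=q_0$ for $a\le(d+1)/(D+d)$, we may assume $a\ge(d+1)/(D+d)$. Put $h_n=n^{-a/(d+1)}$. Then $h_n^{-d}=n^{1/q_a}$ and $nh_n^{d+1}\le h_n^{1-D}$.

For the stage $2^i\le n<2^{i+1}$, let $h=h_{2^i}$ and divide each side of $\mathcal X_0$ into $\lceil1/h\rceil$ equal parts. Choose a path along grid edges that starts at a fixed corner and visits each grid point once. Its length is at least $ch^{1-D}$. With the same $c$, place $x_n$ on this path at arc length

$$ch^{d+1}\min\{n-2^i,\ 2^{i+1}-n\}.$$

The designs return to the corner after each stage, so all steps are $O(n^{-a})$. A ball of radius $h$ meets at most $C$ edges and hence contains at most $Ch^{-d}$ designs of this stage. Summing over the stages gives

$$\#\{k<n:\|x_k-x_n\|\le h_n\}\le Ch_n^{-d}.$$

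For $0<\theta<1$, a union bound now yields

$$\mathbb P\big(Z_{n-1}(x_n,\zeta_n)\le\theta h_n\mid\zeta_n\big)\le C\theta^d. \tag{20}$$

The events $E_n=\{\langle e,G_n\rangle>\theta^{-d-1}h_n^{-d}\}$ are independent, and

$$\sum_n\mathbb P(E_n)\ge\sum_nT_-(\theta^{-d-1}n^{1/q_a})=\infty.$$

Let $E_n'=E_n\cap\{Z_{n-1}(x_n,\zeta_n)>\theta h_n\}$. By (20), $\mathbb P(E_n')\ge(1-C\theta^d)\mathbb P(E_n)$. Also $\mathbb P(E_k'\cap E_n')\le\mathbb P(E_k)\mathbb P(E_n)$ for $k\ne n$. For small $\theta$, the Kochen–Stone inequality [6], which applies because $\sum_n\mathbb P(E'_n)=\infty$, gives

$$\mathbb P(E_n'\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{n\le N}\mathbb P(E_n')\big)^2}{\sum_{k,n\le N}\mathbb P(E_k'\cap E_n')}\ge(1-C\theta^d)^2.$$

On $E_n'$, the cell $\{k^n=n\}$ contains $B(\zeta_n,\theta h_n/2)$. Hence $\langle e,\hat G_n\rangle\ge c_02^{-d}/\theta-C$. Letting $\theta\to0$ completes the proof. □

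**Corollary 4.1.** *Let Assumption 1 hold and let $\mathcal X$ have interior points.*

1. *Let $F\ge0$ belong to $L^q(\mu)$ for some $q>1$. Property (2) holds for all design sequences and all $G$ satisfying Assumption 2 and $|G|\le F$ if and only if $F\in L^{1+D/d}(\mu)$.*
2. *Let $a\in[0,1]$. Assumption 2 and $(S_a)$ imply (2) if $q>q_a$, and they do not if $q<q_a$.*

*Proof.* Sufficiency is Theorem 4.1. For the converse statements, apply Theorem 4.2 to $G(x,z)=F(z)e$ with a unit vector $e$. In part 2, take $F(z)=\|z-z_0\|^{-d/q_a}$ for some $z_0\in\mathcal Z$, with $F(z_0)=0$. □

**Remark 4.2.** The divergence in part 1 also occurs along runs of (3). Take $\mathcal X=[0,1]^D$ and $\phi(x,z)=1+x^{(1)}F(z)$ with $F\notin L^{q_0}(\mu)$, so that the penalty is inactive. Let $\tau_n=1$ and $\partial_ig_0(x)=x^{(i)}-1+|2x^{(i)}-1|$. Then each coordinate follows the tent map.

If $x_1$ is uniform and independent of the samples, so is every $x_k$. The $j$-fold tent map has $2^j$ linear pieces with slopes $\pm2^j$. Hence $\mathbb P(\|x_n-x_k\|\le h)\le Ch^D$ for $k<n$. This gives (20) with $h_n=n^{-1/(D+d)}$, and the rest of the proof is unchanged.

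## 5 Application to strongly convex chance constraints

We return to the setting of Section 2.1, with $G$ given by (1).

**Assumption 3.** *We have $g\in C^1(\mathcal O\times\mathbb R^m)$ for an open set $\mathcal O\supset\mathcal X$. There are $\kappa,L>0$ such that, for every $x\in\mathcal O$, the function $g(x,\cdot)$ is $\kappa$-strongly convex, has an $L$-Lipschitz gradient and takes a negative value.*

The feasible sets $\Gamma_x=\{g(x,\cdot)\le0\}$ may change their shape with $x$, and they need not contain the mean.

**Lemma 5.1.** *Under Assumption 3, $T(t)\le Ct^{-2}$ and Assumption 2 holds for every $q\in(1,2)$. Moreover, $\phi$ is continuous, $\varphi\in C^1(\mathcal O)$ and $\nabla\varphi(x)=\int G(x,v)\,\mu(\mathrm dv)$.*

*Proof.* Let $x$ range over a compact subset of $\mathcal O$. Then the sets $\Gamma_x$ are uniformly bounded, $\nabla_xg$ is bounded on them, and $\min g(x,\cdot)\le-c$. Let $\mathcal K$ be the convex cone generated by $\Gamma_x$.

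*Tail bound.* Suppose that $|G(x,v)|>t$ with $t$ large. Then $\psi(r)=g(x,rv)$ has two roots $r_-<r_+$ with $r_+>0$. Put $\ell=r_+-r_-$. Strong convexity gives $|\psi'(r_\pm)|\ge\kappa\ell/2$. Since $\chi(r)\le Cr$ for $r\ge0$, we get $\ell\le Cr_+/t$. So the minimizer $r_*$ of $\psi$ satisfies $r_*\ge r_+/2$, and

$$\varepsilon:=-\psi(r_*)\le L\ell^2/2\le Cr_*^2t^{-2}.$$

The vector $w=\nabla_\xi g(x,r_*v)$ is orthogonal to $v$. By convexity, $-c\ge\min g(x,\cdot)\ge-\varepsilon-C|w|$, so $|w|$ is bounded away from zero. Put $\theta=C't^{-2}$ and $v'=v+\theta w/|w|$. For $s\ge0$,

$$g(x,sv')\ge-\varepsilon+s\theta|w|+\tfrac\kappa2(s-r_*)^2.$$

For $s\ge r_*/2$ the right side is positive if $C'$ is large. For $s\le r_*/2$ it is positive if $t$ is large. Thus $v\in\mathcal K$ and $v'\notin\mathcal K$.

It follows that the segment from $0$ to $v$ lies in the convex set $\mathcal K\cap\{|y|\le1\}$, within distance $\theta$ of its boundary. This boundary layer has volume at most $C\theta$, by the coarea formula and the monotonicity of surface area for convex sets. Hence $\mu\{|G(x,\cdot)|>t\}\le Ct^{-2}$.

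*Continuity.* Since $\psi$ has at most two zeros, $\phi$ is continuous by dominated convergence. Let $\mathcal T$ be the closed set of $(x,v)$ with $\min_{r\in\mathbb R}g(x,rv)=0$. On $\mathcal T$, both $\phi$ and $G$ vanish. Off $\mathcal T$, there are either no roots or two simple ones. There, the implicit function theorem and the continuity of $\chi$ show that $\nabla_x\phi=G$ and that $G$ is jointly continuous.

For fixed $x$, the section of $\mathcal T$ is $\mu$-null:

- If $g(x,0)<0$, it is empty.
- If $g(x,0)=0$, it consists of directions orthogonal to $\nabla_\xi g(x,0)\ne0$.
- If $g(x,0)>0$, the supporting hyperplane at the touching point passes through the origin. So $v$ or $-v$ lies in $\partial\mathcal K$, which is a cone of Lebesgue measure zero.

Thus $x\mapsto G(x,\cdot)$ is continuous in measure. By the tail bound, it is also continuous in $L^1(\mu)$.

*Gradient formula.* Let $x(s)$, $0\le s\le1$, be a segment in $\mathcal O$. By Fubini's theorem, $s\mapsto G(x(s),v)$ is integrable for almost all $v$. For such $v$, apply the fundamental theorem of calculus on each component of $\{s:(x(s),v)\notin\mathcal T\}$. Since $\phi$ and $G$ vanish on $\mathcal T$, summation gives

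$$\phi(x(1),v)-\phi(x(0),v)=\int_0^1\langle G(x(s),v),\dot x(s)\rangle\,\mathrm ds.$$

Integrating over $v$ and using the $L^1$-continuity proves the formula. □

**Theorem 5.1.** *Let $\xi$ be standard Gaussian in $\mathbb R^m$, $m\ge2$, let $\mathcal X\subset\mathbb R^D$ be compact, and let Assumption 3 hold.*

1. *For every design sequence, $\hat J_n-\varphi(x_n)\to0$ almost surely. If the gradient samples are clipped as in Theorem 4.1, then also $\hat G_n-\nabla\varphi(x_n)\to0$ almost surely.*
2. *Let $a\in[0,1]$ and suppose that*
$$D\le m-2\qquad\text{or}\qquad a>\frac m{2m-2}. \tag{21}$$
*Then, without clipping, $\hat G_n-\nabla\varphi(x_n)\to0$ almost surely for every design sequence satisfying $(S_a)$.*
3. *Consider the ball constraint of Section 3, and let $\mathcal X$ have an interior point $x_0$ with $|x_0|>R$. If $a\in[0,1]$ and (21) fails, there is a deterministic design sequence satisfying $(S_a)$ for which the unclipped $\hat G_n$ is almost surely unbounded.*

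*Proof.* Here $d=m-1$, so (21) is equivalent to $q_a<2$. Theorem 4.1(a) applies to $\phi$. The remaining claims of parts 1 and 2 follow from Lemma 5.1 and Theorem 4.1, with $q_a<q<2$ in part 2. If $q_a\ge2$, Lemma 3.1 verifies the hypothesis of Theorem 4.2 with $e=-x_0$, on a cube small enough to lie in $\mathcal X$. □

## 6 Conclusion and outlook

Under Assumptions 1 and 2, the approximation property of CSG with exact weights survives for unbounded integrands. The integrability it needs is governed by the design dimension, the dimension of the sampling measure and the decay of the steps. For the constraints of Section 5, this gives the sharp condition (21), and clipping removes that condition.

Some questions remain open. We do not know whether the logarithm in Theorem 4.1(b) is needed, and case (c) does not include its endpoint. Section 5 does not treat polyhedral constraints such as the box in [1]. The sequences in Theorem 5.1(3) obey the step bound, but we do not claim that they are runs of (3). The ball experiments in [1] use $D=m=3$ and $a=0.7$, slightly below the threshold $3/4$. The clipped method has the approximation property there. When the mean lies outside the ball, a proof for the unclipped iteration would have to use more about the update than the step bound.

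## References

[1] D. Bernhard, H. Heitsch, R. Henrion, F. Liers, M. Stingl, A. Uihlein, and V. Zipf. Continuous stochastic gradient and spherical radial decomposition. WIAS Preprint 3245, 2025.

[2] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *Advances in Neural Information Processing Systems*, 2024. arXiv:2410.23644.

[3] C. Geiersbach, L. Pflug, and A. Uihlein. A stochastic approximation method with gradient reuse and optimal convergence rates. arXiv:2612.30759, 2026.

[4] M. Grieshammer, L. Pflug, M. Stingl, and A. Uihlein. The continuous stochastic gradient method: part I – convergence theory. *Computational Optimization and Applications*, 87(3):935–976, 2024.

[5] M. Grieshammer, L. Pflug, M. Stingl, and A. Uihlein. The continuous stochastic gradient method: part II – application and numerics. *Computational Optimization and Applications*, 87(3):977–1008, 2024.

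[6] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8:248–251, 1964.

[7] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41(4):1028–1039, 1995.

[8] R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151, 2023.

[9] L. Pflug, N. Bernhardt, M. Grieshammer, and M. Stingl. CSG: A new stochastic gradient method for the efficient solution of structural optimization problems with infinitely many states. *Structural and Multidisciplinary Optimization*, 61(6):2595–2611, 2020.

[10] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[11] W. van Ackooij and R. Henrion. (Sub-)Gradient formulae for probability functions of random inequality systems under Gaussian distribution. *SIAM/ASA Journal on Uncertainty Quantification*, 5:63–87, 2017.
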